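# Neither On Nor Off: Lower Bounds for Imitating ReLU Training with One-Hidden-Layer Gated Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Jarvis et al. (2025) study a ReLU network through a Gated Deep Linear Network (GDLN) that has the same outputs throughout training, and argue that such an imitator always exists. We show how far this approach can extend for networks with one hidden layer trained by gradient flow. On a task with three points in the plane, a sufficiently wide ReLU network with sufficiently small Gaussian initial weights reaches, with high probability, a plateau on which one gate is one-third open. Every one-hidden-layer GDLN with fixed on/off gates misses this trajectory by a constant, whatever its width, initial weights and learning rate. We then examine two repairs. If the on/off gates may change in time, with bounded initial weights and the same learning rate, exact imitation remains impossible. Accuracy $\varepsilon$ on a window covering the first drop in loss then takes $\Theta(\varepsilon^{-1}\log(1/\alpha))$ switches as the initial scale $\alpha$ tends to zero. If the gates may take fixed values in $[-1,1]$, with a bounded learning rate, a second three-point task forces an error in the loss curve of almost half the initial loss. This is the error of a constant prediction.

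## 1 Introduction

Much of what is known exactly about feature learning comes from linear networks (Saxe et al., 2014). GDLNs (Saxe et al., 2022) carry this theory to nonlinear tasks by turning linear pathways on or off for each datapoint. Jarvis et al. (2025) call a GDLN with fixed gates a *Rectified Linear Network* (ReLN) if it reproduces the outputs of a given ReLU network at every time. They propose ReLNs for XoR and contextual tasks and use them to explain mixed selectivity. They also argue that a ReLN always exists, since the gates can be copied from the ReLU network. The limitations they identify are the number of pathways and the difficulty of finding the gates.

Several results support this view. With enough gates, gated and ReLU networks can fit the same training outputs (Mishkin et al., 2022), and random gates are competitive when the ReLU weights move little (Fiat et al., 2019). ReLU networks follow linear dynamics on suitably symmetric data (Zhang et al., 2025). Their small-initialization dynamics are also understood on orthogonal data (Boursier et al., 2022; Town et al., 2026). In the other direction, freezing the gates of a given ReLU network can change what it learns (Lakshminarayanan & Singh, 2020; Lippl et al., 2022). Those comparisons concern particular gated networks. They leave open whether a larger GDLN, with gates and initial weights chosen in hindsight, would succeed. We know of no earlier lower bound against all such imitators.

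We prove such bounds for gradient flow, with one hidden layer in both networks. The statements about ReLU networks hold for sufficiently small Gaussian initialization, with probability tending to one as the width grows. Our contributions are:

- We give a three-point task with no approximate ReLN. The bound covers all fixed on/off gates, widths, initial weights and learning rates, and it persists when the task is perturbed (Section 3).
- For almost every dataset, we show that the same obstruction applies to a step from zero to any single-neuron plateau that is not stationary under its own on/off gates (Section 3).
- For time-dependent on/off gates, bounded initial weights and equal learning rates, we rule out exact imitation on this task. We determine the number of switches needed for approximate imitation up to constants (Section 4).
- For fixed gates in $[-1,1]$ and bounded learning rates, we show that the worst-case error in the loss curve is half the initial loss (Section 5).

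## 2 Background

A dataset has inputs $x_1,\dots,x_N\in\mathbb R^d$ and labels $y\in\mathbb R^N$. We write $f\in\mathbb R^N$ for a network's outputs, $r=y-f$ for its residual and $L=\frac12\|r\|^2$ for its loss. Averaging the loss would only rescale time. Norms are Euclidean and $\kappa^2=\sum_i\|x_i\|^2$. Both kinds of network have parameters $\theta=(a_j,w_j)_j$, with $a_j\in\mathbb R$ and $w_j\in\mathbb R^d$.

**ReLU networks.** The outputs are $f^R_i=\sum_{j=1}^m a_j[w_j\cdot x_i]_+$ and the loss is $L^R$. Put $G_r(w)=\sum_i r_i[w\cdot x_i]_+$. A *ReLU flow* is a locally absolutely continuous path that satisfies, for almost every $t$,

$$\dot a_j=G_r(w_j),\qquad \dot w_j=a_jz_j,\qquad z_j=\sum_i g_{ij}(t)\,r_ix_i. \tag{1}$$

Here $g_{ij}=1$ if $w_j\cdot x_i>0$, $g_{ij}=0$ if $w_j\cdot x_i<0$, and $g_{ij}\in[0,1]$ otherwise. This is the usual convex extension of a discontinuous equation (Filippov, 1988), and it includes every Clarke subgradient flow. Our results hold for all ReLU flows.

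We initialize at $\alpha\theta^0$, where $\theta^0$ is standard Gaussian, and write $\ell=\log(1/\alpha)$. How small $\alpha$ must be may depend on $\theta^0$.

**Gated networks.** Unless stated otherwise, "GDLN" means one with a single hidden layer and scalar output:

$$f=\sum_j a_jZ_jw_j,\qquad (Z_j)_{ik}=g_{ijk}\,x_{ik},\qquad \dot\theta=-\eta\nabla L. \tag{2}$$

The number $g_{ijk}$ is the product of the gates, on datapoint $i$, along the path from input $k$ through hidden unit $j$. The gates are *on/off* if all $g_{ijk}\in\{0,1\}$. This covers node gates, edge gates and pathways that see only some input features. The width is any finite number and is unrelated to $m$.

**Standard identities.** Both flows conserve $a_j^2-\|w_j\|^2$ (Du et al., 2018), even with time-dependent gates. For ReLU flows (with $\eta=1$) and fixed-gate GDLNs, the rate of loss decrease is $v=-\dot L=\|\dot\theta\|^2/\eta$. Hence

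$$\|\theta(t)-\theta(s)\|\le\sqrt{\eta\,(t-s)\,L(s)}\qquad(s\le t). \tag{3}$$

For (1), these facts use that a preactivation has zero derivative almost everywhere on its zero set.

## 3 A Task with No Rectified Linear Network

Consider the dataset

$$x_1=(1,0),\quad x_2=(0,1),\quad x_3=(1,-1),\qquad y=(4,2,-3). \tag{4}$$

Take a neuron with $a>0$ that is active on $x_1$ and $x_2$. These two points pull it towards activating on $x_3$. Once it does, the negative label pushes it back. The neuron is therefore pinned to the line $w_1=w_2$, where the best fit is $f_*=(3,3,0)$, with residual $r_*=(1,-1,-3)$. The forces on it cancel because

$$1\cdot x_1-1\cdot x_2+\tfrac13\cdot(-3)\,x_3=0 .$$

Thus the third gate is one-third open. Stationary points on activation boundaries are well known (Laurent & von Brecht, 2018), and the motion along the boundary is a sliding mode in the sense of Filippov (1988). We first confirm that training from random weights behaves this way.

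**Informal Proposition 3.1.** The ReLU network waits at zero, moves to $f_*$, and waits there for a comparable time.

**Proposition 3.1.** *For dataset (4), let $\lambda=3\sqrt2$. There are $c>0$ and an event $\mathcal E$ of probability at least $1-(27/28)^m$ with the following property. For $\theta^0\in\mathcal E$ and small $\alpha$, every ReLU flow has a time $t_\alpha\in[c\ell,\ell/c]$ such that*

$$\sup_{0\le t\le t_\alpha+c\ell}\Big\|f^R(t)-\frac{f_*}{1+e^{-2\lambda(t-t_\alpha)}}\Big\|\longrightarrow0\qquad(\alpha\to0),$$

*uniformly over flows. The same holds for all datasets near (4), with $f_*$ and $\lambda$ depending continuously on the data.*

The proof is in Appendix B.

To describe what a GDLN can do, call a nonzero vector $\phi=(\mathbb 1[i\in A]\,x_{ik})_{i\le N}$ a *gated feature*, where $A$ is a set of datapoints and $k$ is an input coordinate. Define

$$\mu(r)=\min_\phi\frac{|\phi\cdot r|}{\|\phi\|}.$$

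If $\mu(r)>0$, then no choice of on/off gates cancels the forces on a unit that is gated on anywhere.

This alone does not prevent imitation. A unit with huge input weights and a tiny output weight acts as a frozen feature, and it can hold a plateau for a very long time. The next theorem shows that a network cannot exploit this if it must first wait at zero.

**Informal Theorem 3.2.** A GDLN with fixed on/off gates cannot wait at zero and then wait at an output whose residual has $\mu>0$.

**Theorem 3.2.** *Fix any dataset, an output $f_*$ with residual $r_*$, and $\varepsilon>0$ such that*

$$\varepsilon<\mu(r_*),\qquad 2\varepsilon<\|y\|-\|r_*\|,\qquad \varepsilon\,(\|y\|+\|f_*\|+\varepsilon)<y\cdot f_*. \tag{5}$$

*There is $\delta>0$ such that the following holds for every GDLN with fixed on/off gates, of any width, initial weights and learning rate. For all $t_0\ge T>0$, the set*

$$\big\{t\in[t_0-T,t_0+T]:\ \|f(t)-\mathbb 1[t>t_0]\,f_*\|>\varepsilon\big\}$$

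*has measure at least $\delta T$.*

**Proof Sketch.** On the second plateau, the loss falls at a rate at least proportional to $\|a\|^2$. On the first plateau, the hidden features must be nearly orthogonal to the residual. By (3), their correlation with that residual grows at most like $\sqrt t$ afterwards. Producing $f_*$ a time $t$ after the step therefore needs $\|a\|^2\gtrsim1/t$. Since $\int dt/t$ diverges, the network runs out of loss. The full proof is in Appendix C.

For dataset (4) we have $\mu(r_*)=1$, and (5) holds for every $\varepsilon<1$. This gives our main result.

**Theorem 3.3.** *For dataset (4) and each $\varepsilon\in(0,1)$ there is $\delta'>0$ with the following property. For $\theta^0\in\mathcal E$ and all small $\alpha$, every ReLU flow and every GDLN with fixed on/off gates satisfy*

$$\|f(t)-f^R(t)\|>\varepsilon$$

*on at least a fraction $\delta'$ of the interval $[0,t_\alpha+c\ell]$. The width, gates, initial weights and learning rate of the GDLN may all depend on the ReLU flow. For each $\varepsilon$, the conclusion also holds on a neighbourhood of (4).*

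For scale, the ReLU outputs move a distance $\|f_*\|\approx4.24$ on this interval. We have not optimized $\delta'$, and the proof gives a very small value.

The condition $\mu(r_*)>0$ is not special to this example.

**Proposition 3.4.** *Fix $N$ and $d$. For Lebesgue-almost every dataset, each stationary point $(a,w)$ of a single ReLU neuron with nonzero output $f_*$ satisfies one of the following.*

1. *It is also stationary for the gated unit with gates $\mathbb 1[w\cdot x_i>0]$.*
2. *Condition (5) holds for some $\varepsilon>0$.*

Thus, generically, if the neuron's own on/off gates cannot hold its plateau, then no fixed collection of on/off pathways can reproduce the step from zero to that plateau. The proof is in Appendix D.

## 4 The Effect of Time-Dependent Gates

The existence argument of Jarvis et al. (2025) copies the ReLU activation pattern, which may change during training. For gradient descent with a finite step size, this copy is exact if the gates are updated at every step. We now ask how many updates are needed in continuous time. A *switch* is a time at which any number of gates change. The weights remain continuous across switches.

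**Informal Theorem 4.1.** To follow the plateau, on/off gates must keep switching, at a rate inversely proportional to the error.

**Theorem 4.1.** *Take dataset (4), $\theta^0\in\mathcal E$, and any ReLU flow on $[0,t_\alpha+c\ell]$. Consider GDLNs of any finite width with time-dependent on/off gates, $\eta=1$ and $\|\theta(0)\|\le1$.*

1. *For small $\alpha$, none has $f=f^R$ almost everywhere, even if its gates are arbitrary measurable functions of time.*
2. *For each $\varepsilon\in(0,\frac12]$ and small $\alpha$, the least number of switches that achieves $\sup_t\|f-f^R\|\le\varepsilon$ lies between $c_1\ell/\varepsilon$ and $c_2\ell/\varepsilon$. Here $c_1,c_2>0$ are absolute constants.*

**Proof Sketch.** The conservation law keeps the output weights of active units away from zero. Near $f_*$, the loss therefore falls at a constant rate between switches. It must stay in a range of width $O(\varepsilon)$, so a switch is needed every $O(\varepsilon)$ time units. For the upper bound, a single unit toggles its third gate with hysteresis, a standard way to realize a sliding mode (Utkin, 1992). The full proof is in Appendix E.

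## 5 The Effect of Real-Valued Gates

A second repair is to allow fractional gates. On dataset (4), one unit with fixed gates $(1,1,\frac13)$ and $w=a(1,1)/\sqrt2$ produces exactly the limiting curve of Proposition 3.1. In general, however, fixed gates obey a speed limit that does not depend on the size of the weights.

**Lemma 5.1.** *Let a GDLN have fixed gates in $[-1,1]$. If $\|r(s)\|\le R$, then for all $t>s$,*

$$-\dot L(t)\le\frac{eR^2}{2}\Big(\frac1{t-s}+2\eta\kappa R\Big).$$

**Proof.** The Hessian of $L$ is a positive semidefinite matrix minus a block-diagonal matrix with blocks $\begin{pmatrix}0&r^\top Z_j\\ Z_j^\top r&0\end{pmatrix}$. After time $s$, each block has norm at most $\kappa R$. So $v=\eta\|\nabla L\|^2$ satisfies $\dot v\le2\eta\kappa Rv$. Let $h=\min\{t-s,\,1/(2\eta\kappa R)\}$. Then $v(t)\le e\,v(t')$ for $t'\in[t-h,t]$. Averaging over $t'$ gives $v(t)\le eL(s)/h$. ∎

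ReLU networks have no such limit, even from small initial weights. For $0<\gamma\ll\beta\ll1$, consider

$$x_1=(1,0,0),\quad x_2=(0,\gamma/8,0),\quad x_3=\beta(-1,\gamma,1),\qquad y=(2\beta,\beta,1). \tag{6}$$

**Informal Theorem 5.2.** In the uniform norm, the best fixed-gate prediction of the ReLU loss curve can be no better than a constant.

**Theorem 5.2.** *For every $\varepsilon>0$ and $\Lambda\ge1$, there are a dataset of the form (6) and $p>0$ with the following property. With probability at least $1-(1-p)^m$ over $\theta^0$, for all small $\alpha$,*

$$\sup_{t\ge0}|L(t)-L^R(t)|\ge\big(\tfrac12-\varepsilon\big)L^R(0).$$

*This holds for every ReLU flow and every GDLN with fixed gates in $[-1,1]$ and learning rate $0\le\eta\le\Lambda$, of any width and initial weights.*

The constant $\frac12$ is optimal. A GDLN with $\eta=0$ and loss $L^R(0)/2$ never errs by more than $L^R(0)/2$.

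**Proof Sketch.** The winning neurons are initially active only on $x_1$ and $x_2$. Fitting the tiny input $x_2$ makes their squared norm grow to order $\beta/\gamma$. It also turns them until $x_3$ activates. That point carries almost all the loss, and the now large neurons fit it almost instantly. Lemma 5.1 forbids such a drop in a GDLN. The full proof is in Appendix F.

## 6 Discussion

With one hidden layer, the existence of a ReLN depends on the task. It fails on an open set of three-point tasks, and adding pathways does not help. This does not contradict the agreement that Jarvis et al. (2025) report on their own tasks. It suggests a check to make before searching for gates on a new scalar-output task: find whether the first plateau is held in place by a datapoint on an activation boundary.

Our results have three main limits. They are asymptotic in the initial scale. They do not cover fractional gates combined with an unrestricted learning rate. Finally, they concern imitators with the same depth as the ReLU network.

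The last restriction matters for the mechanism of Section 3. On dataset (4), let one ungated unit with $w\propto(1,1)$ feed two deeper pathways. Give them gates $(1,1,0)$ and $(1,1,1)$ and gains in the ratio $2:1$. At $f_*$, their force vectors are $(1,-1)$ and $(-2,2)$. Both are orthogonal to $w$, and their weighted sum vanishes, so the plateau is stationary. A shared layer can therefore represent a fractional gate, and our bounds make no claim about deeper GDLNs.

## A Escape from Small Initial Weights

Both examples use a form of early alignment (Maennel et al., 2018; Boursier & Flammarion, 2025). We prove the version we need, which allows unbalanced initial weights. In arguments that involve only the ReLU network, we drop the superscript $R$.

Assume that some unit vector $n$ satisfies

$$G_y(n)=\lambda>|G_y(u)|\quad\text{for every unit }u\ne n. \tag{7}$$

Let $K_\vartheta=\{(a,w):a>0,\ w\cdot n>\|w\|\cos\vartheta\}$. Fix $\vartheta_0\in(0,\pi/2)$ such that, on $K_{\vartheta_0}$, the preactivation $w\cdot x_i$ has the sign of $n\cdot x_i$ whenever $n\cdot x_i\neq0$.

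Let $\mathcal E$ be the event that some neuron of $\theta^0$ lies in $K_{\vartheta_0}$ and has $a>\|w\|$. Its probability is $1-(1-p)^m$ for some $p>0$. Let $t_\zeta$ be the first time at which $\|\theta\|=\zeta$.

**Lemma A.1.** *Choose $\vartheta<\vartheta_0$ small enough, and then $\zeta$ small enough. There is $c_0\in(0,1)$, depending only on the data, $\vartheta$ and $\zeta$, such that for $\theta^0\in\mathcal E$ and small $\alpha$:*

1. *$\ell/(2\lambda)\le t_\zeta\le2\ell/\lambda$.*
2. *On $[0,t_\zeta]$, no neuron leaves $K_\vartheta$, and each neuron has norm at most $\alpha^{c_0}$ up to the time, if any, at which it enters $K_\vartheta$.*

**Proof.** Before $t_\zeta$ we have $\|f\|\le\kappa\zeta^2/2$. So $|G_r-G_y|\le\omega:=\kappa^2\zeta^2/2$ on the unit sphere.

For a neuron in $K_{\vartheta_0}$ we have $z\cdot n=G_r(n)$, because points with $x_i\cdot n=0$ contribute to neither side. Also $z\cdot w=G_r(w)$ for every neuron. With $\hat w=w/\|w\|$, a neuron in $K_{\vartheta_0}$ therefore satisfies

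$$\frac{d}{dt}(w\cdot n)\ge a(\lambda-\omega),\qquad \frac d{dt}(\hat w\cdot n)\ge\frac a{\|w\|}\big(\lambda(1-\hat w\cdot n)-2\omega\big).$$

For small $\zeta$, the quantity $w\cdot n$ increases. The angle to $n$ decreases whenever it lies in $[\vartheta/2,\vartheta_0)$. For small $\vartheta$ and $\zeta$, we also have $\dot a=G_r(w)>0$ in $K_\vartheta$. So no neuron leaves $K_\vartheta$.

The neuron supplied by $\mathcal E$ keeps $a>\|w\|$ by conservation, so it stays in $K_{\vartheta_0}$. Its component $w\cdot n$ grows at exponential rate at least $\lambda-\omega$. Hence $t_\zeta\le(\ell+O(1))/(\lambda-\omega)$.

Every neuron satisfies $\frac d{dt}(a^2+\|w\|^2)=4aG_r(w)$, so its norm grows at rate at most $\lambda+\omega$. Together these bounds prove (1).

By (7) and compactness, there is $\lambda'\in(0,\lambda)$ such that $aG_y(w)\le\lambda'|a|\|w\|$ outside $K_\vartheta$. Until it enters $K_\vartheta$, a neuron therefore has norm

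$$O\big(\alpha e^{(\lambda'+\omega)t_\zeta}\big)=O\big(\alpha^{1-(\lambda'+\omega)/(\lambda-\omega)}\big).$$

The exponent is positive for small $\zeta$. Take $c_0$ to be half of it. ∎

## B Proof of Proposition 3.1

**The winning direction.** For dataset (4), write $q=w\cdot x_3$. On the closed positive quadrant,

$$0\le G_y(w)=3(w_1+w_2)+q-3[q]_+\le3\sqrt2\,\|w\|-|q| .$$

On the other three quadrants, $G_y$ equals $w_1+3w_2$, $2w_2$ or $-3[q]_+$. In each case $|G_y|\le3\|w\|$. So (7) holds with $n=(1,1)/\sqrt2$ and $\lambda=3\sqrt2$.

The maximum is a corner whose one-sided slopes are nonzero and of opposite sign. So (7) persists for nearby data, with $n$ the nearby unit vector orthogonal to $x_3$. Put

$$h=(x_1\cdot n,\ x_2\cdot n,\ 0),\qquad \lambda=y\cdot h,\qquad f_*=\lambda h/\|h\|^2 .$$

For (4) we may take $\vartheta_0=\pi/4$, which gives $p=\frac18(1-2^{-1/2})>\frac1{28}$. For nearby data, a slightly smaller $\vartheta_0$ still gives $p>\frac1{28}$.

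**Pinning.** Let $\mathcal C=\{a>0,\ w\cdot x_1>0,\ w\cdot x_2>0\}$. A neuron in $\mathcal C$ satisfies

$$\dot q=a\big(r_1\,x_1\cdot x_3+r_2\,x_2\cdot x_3+g\,r_3\|x_3\|^2\big).$$

For dataset (4) and $f$ on the segment $[0,f_*]$, the bracket equals $2-6g$. By continuity, there is $\rho>0$ with the following property for all nearby data. While $f$ is within $\rho$ of the segment, the bracket is positive for $g=0$ and negative for $g=1$. During that time, $|q|$ is non-increasing for every neuron in $\mathcal C$.

**Distance from the winning ray.** Choose $\vartheta$ and $\zeta$ as in Lemma A.1, with $\kappa\zeta^2/2<\rho$ and $\zeta^2/2<\lambda/\|h\|^2$. For each neuron define

$$b=\begin{cases}\min\{\|w\|,\,2|q|\}&\text{in }\mathcal C,\\ \|w\|&\text{outside }\mathcal C,\end{cases}\qquad B=\max\{b,\alpha^{c_0}\}.$$

Lemma A.1 and pinning give $B=O(\alpha^{c_0})$ on $[0,t_\zeta]$.

The function $B$ is locally Lipschitz in time. To see this, consider the boundary of $\mathcal C$. Near its faces $w\cdot x_1=0$ and $w\cdot x_2=0$, with $w\neq0$, we have $2|q|>\|w\|$, so the two definitions of $b$ agree. If $a=0$ or $w=0$, then conservation gives $\|w\|=O(\alpha)$, so $B=\alpha^{c_0}$ nearby.

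Where $b>\alpha^{c_0}$, conservation gives $|a|\le2\|w\|$, and so $\|\dot w\|\le2\kappa\|r\|\|w\|$. Let $M=2\kappa(\|y\|+1)$. As long as pinning holds, we obtain $\dot B\le MB$ almost everywhere.

Let $J$ be the interval from $0$ to the earlier of two times: $t_\zeta+c_0\ell/(2M)$, and the first time at which $f$ is at distance $\rho$ from the segment. On $J$ we have $B=O(\alpha^{c_0/2})$. Since $|a|=\|w\|+O(\alpha)$, every neuron lies within $O(\alpha^{c_0/2})$ of the ray $\{(s,sn):s\ge0\}$.

**The scalar equation.** By (3), $\|\theta\|=O(\sqrt\ell)$ on $J$. The output $f$ is bounded because the loss decreases. With $u=\|\theta\|^2/2$, it follows that

$$f=uh+O(\alpha^{c_0/3}),\qquad \dot u=2\,r\cdot f=2u\big(\lambda-u\|h\|^2\big)+O(\alpha^{c_0/3}).$$

Let $\bar u$ solve the unperturbed logistic equation with $\bar u(t_\zeta)=\zeta^2/2$. Gronwall's inequality gives $u-\bar u\to0$ on every bounded interval around $t_\zeta$. The fixed point $\lambda/\|h\|^2$ attracts in forward time, and $0$ attracts in backward time. Small fixed neighbourhoods of these points remain trapping under the perturbation. Hence $u-\bar u\to0$ uniformly on $J$.

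In particular, $f$ stays within $o(1)$ of the segment, so $J$ extends to $t_\zeta+c_0\ell/(2M)$. Let $t_\alpha=t_\zeta+O(1)$ be the time at which $\bar u$ reaches half its limit. The proposition follows for any sufficiently small $c$. ∎

## C Proofs of Theorems 3.2 and 3.3

**Proof of Theorem 3.2.** If $\eta=0$, then $f$ is constant. Since $\|f_*\|>2\varepsilon$ by (5), it fails on half the interval. Otherwise, rescale and shift time so that $\eta=1$ and $t_0=0$. Discard all units with $Z_j=0$.

Put

$$R=\|y\|+\varepsilon,\qquad L_0=R^2/2,\qquad D=\tfrac12\big[(\|y\|-\varepsilon)^2-(\|r_*\|+\varepsilon)^2\big],$$

$$c_*=y\cdot f_*-\varepsilon(\|y\|+\|f_*\|+\varepsilon),\qquad \mu_0=(\mu(r_*)-\varepsilon)\min_\phi\|\phi\| .$$

By (5), the numbers $D$, $c_*$ and $\mu_0$ are positive.

Call a time in $[-T,T]$ *good* if it lies outside the set in the theorem. Let $\delta\le\min\{\frac14,\frac{D}{16eL_0}\}$ and $\tau=\delta T$. Suppose that the times that are not good have measure less than $\tau$.

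There is a good time in $[-T,-T/2]$. So $\|r\|\le R$ from time $-T/2$ onwards, and

$$\int_{-T/2}^\infty v\,dt\le L_0 . \tag{8}$$

*Step 1: $\tau$ is bounded below.* Both $[-\tau,0]$ and $(0,\tau]$ contain good times. The loss therefore falls by at least $D$ on $[-\tau,\tau]$. Lemma 5.1, with $s=-T/2$, gives

$$D\le2\tau\,eL_0\Big(\frac4T+2\kappa R\Big)\le\frac D2+4eL_0\kappa R\,\tau .$$

Hence $\tau\ge\tau_0:=D/(8eL_0\kappa R)$. This bound does not depend on $\delta$ or on the network.

*Step 2: the loss keeps falling.* From (2),

$$v=\sum_j(r^\top Z_jw_j)^2+\sum_ja_j^2\|Z_j^\top r\|^2. \tag{9}$$

The good times in $[-2\tau,0]$ have measure greater than $\tau$. By (8), one of them, say $s$, has $v(s)\le L_0/\tau$.

Let $t\in[\tau,T]$ be good. Each $Z_j$ has a nonzero column, and that column is a gated feature. So $\|Z_j^\top r(t)\|\ge\mu_0$, and (9) gives $\|a(t)\|\le\sqrt{v(t)}/\mu_0$.

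Since $s$ and $t$ are good, $r(s)\cdot f(t)\ge c_*$. On the other hand, Cauchy–Schwarz, (9) and (3) give

$$
\begin{aligned}
r(s)\cdot f(t)&=\sum_ja_j(t)\Big[r(s)^\top Z_jw_j(s)+r(s)^\top Z_j\big(w_j(t)-w_j(s)\big)\Big]\\
&\le\|a(t)\|\Big(\sqrt{v(s)}+\kappa R\sqrt{(t-s)L_0}\Big)\\
&\le\frac{\sqrt{v(t)}}{\mu_0}\,\sqrt{L_0t}\,\Big(\frac1{\tau_0}+\sqrt3\,\kappa R\Big).
\end{aligned}
$$

The last line uses $t-s\le3t$ and $1/\tau\le t/\tau_0^2$. Thus $v(t)\ge c'/t$, where $c'>0$ does not depend on $\delta$ or on the network.

*Step 3: contradiction.* Integrating over the good times in $[\tau,T]$ gives

$$L_0\ge c'\Big(\int_\tau^T\frac{dt}t-\tau\cdot\frac1\tau\Big)=c'\big(\log(1/\delta)-1\big).$$

This is false for small $\delta$. ∎

**Proof of Theorem 3.3.** Let $e_1,e_2,e_3$ be the standard basis of the output space. The gated features of (4) are

$$e_1,\quad e_3,\quad e_1+e_3,\quad e_2,\quad -e_3,\quad e_2-e_3 .$$

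The corresponding values of $|\phi\cdot r_*|/\|\phi\|$ are $1,3,\sqrt2,1,3,\sqrt2$. So $\mu(r_*)=1$. Moreover,

$$\sqrt{29}-\sqrt{11}>2,\qquad \sqrt{29}+\sqrt{18}+1<18=y\cdot f_* .$$

Hence (5) holds with any $\varepsilon'\in(\varepsilon,1)$ in place of $\varepsilon$. For nearby data, each gated feature is either close to one listed above or a multiple of $e_1$ or $e_2$. So (5) persists.

Apply Theorem 3.2 with $\varepsilon'$, $t_0=t_\alpha$ and $T=c\ell$. By Proposition 3.1, $f^R$ is within $\varepsilon'-\varepsilon$ of the step function outside an interval of bounded length. Therefore $\|f-f^R\|>\varepsilon$ on a set of measure at least $\delta c\ell-O(1)$. The whole interval has length at most $(c+1/c)\ell$. ∎

## D Proof of Proposition 3.4

Outside a null set, all $x_{ik}$ are nonzero and every set of at most $d$ inputs is linearly independent. Given a stationary point, let

$$S=\{i:w\cdot x_i>0\},\qquad P=\{i:w\cdot x_i=0\}.$$

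Write $r=r_*$. Since $a\neq0$, stationarity gives

$$\sum_{i\in S}r_ix_i+\sum_{i\in P}g_ir_ix_i=0. \tag{10}$$

If the first sum vanishes, alternative 1 holds. Otherwise $P\ne\emptyset$ and (10) is a nontrivial linear relation, so $|S|+|P|\ge d+1$.

Let

$$V_{S,P}=\big\{(\mathbb 1[i\in S]\,x_i\cdot w')_i:\ w'\cdot x_i=0\text{ for all }i\in P\big\}.$$

We have $f_*\in V_{S,P}$, and (10) gives $r_*\perp V_{S,P}$. So $f_*$ is the orthogonal projection of $y$ onto $V_{S,P}$. In particular, $y\cdot f_*=\|f_*\|^2>0$ and $\|r_*\|<\|y\|$. It remains to show that $\mu(r_*)>0$ generically.

Fix disjoint sets $S,P$ with $P\neq\emptyset$ and $|S|+|P|\ge d+1$. Fix a gated feature $\phi$, given by $A$ and $k$. We claim that $\phi\notin V_{S,P}$ for almost all inputs. This is clear if $A\not\subseteq S$.

If $A\subseteq S$, choose $d+1$ indices from $S\cup P$, including some $i\in A$ and some $i'\in P$. If $\phi\in V_{S,P}$, then the square matrix with rows $(x_l,\phi_l)$ over these indices is singular. Its determinant is a polynomial in the inputs. This polynomial is not identically zero: it equals $\pm1$ when $x_i$ and $x_{i'}$ are both the $k$-th basis vector and the other chosen inputs are the remaining basis vectors. This proves the claim.

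When $\phi\notin V_{S,P}$, the number $\phi\cdot r_*$ is a nonzero linear function of $y$. It therefore vanishes only on a null set. There are finitely many choices of $(S,P,A,k)$, so Fubini's theorem completes the proof. ∎

## E Proof of Theorem 4.1

**A lower bound on the gradient.** Suppose that $\|f-f_*\|\le\frac34$ at some time. Let $A^2=\sum a_j^2$, where the sum is over units whose current $Z_j$ is nonzero. Conservation gives $\|w_j\|^2\le a_j^2+\|w_j(0)\|^2$. Since $\kappa=2$,

$$3\le\|f\|\le2A\sqrt{A^2+1},$$

which implies $A\ge1$. Every gated feature has norm at least $1$ and $\mu(r_*)=1$. So $\|Z_j^\top r\|\ge\frac14$ for these units. By (9), with the current gates,

$$\|\nabla L\|^2\ge\tfrac1{16}. \tag{11}$$

Let $I=[t_\alpha+c\ell/2,\ t_\alpha+c\ell]$. By Proposition 3.1, $f^R\to f_*$ uniformly on $I$.

**Part 1.** Suppose $f=f^R$ almost everywhere. There are finitely many gate configurations $g$. Let $E_g\subseteq I$ be the set of times at which $g$ is used, and let $L_g$ be the loss with gates $g$.

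The absolutely continuous functions $L^R(t)$ and $L_g(\theta(t))$ agree almost everywhere on $E_g$. Their derivatives therefore also agree almost everywhere on $E_g$. By (11), $\dot L^R\le-\frac1{16}$ almost everywhere on $I$. So $L^R$ falls by at least $c\ell/32$, which is impossible for small $\alpha$.

**Part 2, lower bound.** For small $\alpha$, we have $\|f-f_*\|\le3\varepsilon/2\le\frac34$ on $I$. The loss then stays in an interval of length $3\sqrt{11}\,\varepsilon<10\varepsilon$. By (11), a subinterval of $I$ with no switch has length at most $160\varepsilon$. So there are at least $c\ell/(320\varepsilon)-1$ switches.

**Part 2, upper bound.** Use one unit with gates $(1,1,g(t))$ and

$$w=a\,(n\cos\varphi+n^\perp\sin\varphi),\qquad n=\tfrac1{\sqrt2}(1,1),\quad n^\perp=\tfrac1{\sqrt2}(1,-1),\quad a>0 .$$

Conservation preserves this form. Put $u=a^2$, $h=(1,1,0)/\sqrt2$ and $\xi=\varepsilon/C$, where $C$ is a large absolute constant. While $|\varphi|\le\xi$ and $u\le5$, equation (2) gives

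$$f=uh+O(\xi u),\qquad\dot\varphi=\frac{2-6g}{\sqrt2}+O(\xi),\qquad\dot u=2u\big(\lambda-u+O(\xi)\big).$$

Set $u=\lambda/2$, $\varphi=0$ and $g=0$ at time $t_\alpha$. Solve forwards and backwards in time, flipping $g$ whenever $|\varphi|$ reaches $\xi$. Each flip reverses the sign of $\dot\varphi$. So $|\varphi|\le\xi$ throughout, and consecutive flips are $\Theta(\xi)$ apart. There are $O(\ell/\varepsilon)$ flips on $[0,t_\alpha+c\ell]$.

Compare $u$ with the logistic equations in which $\lambda$ is replaced by $\lambda\pm O(\xi)$. This shows that $u<5$ and that, uniformly in $t$,

$$u(t)=\frac{\lambda}{1+e^{-2\lambda(t-t_\alpha)}}+O(\xi).$$

In particular, $\|\theta(0)\|^2=2u(0)\le1$. By Proposition 3.1, $\|f-f^R\|\le O(\xi)+o(1)\le\varepsilon$. ∎

## F Proof of Theorem 5.2

Fix $\beta\le\frac1{10}$, and take $\gamma$ small in terms of $\beta$ and $\Lambda$.

**The winning direction.** All labels are positive, so $G_y(w)=\max_S z_S\cdot w\ge0$, where $z_S=\sum_{i\in S}y_ix_i$. At $\gamma=0$, the vectors $z_{\{1\}}$ and $z_{\{1,2\}}$ have length $2\beta$, and all others have length at most $\sqrt2\beta$. For small $\gamma>0$, the unique longest vector is $z_{\{1,2\}}$.

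So (7) holds with $n\propto(16,\gamma,0)$. This direction is strictly active on $x_1,x_2$ and strictly inactive on $x_3$. Take $\mathcal E$, $p$, $\vartheta$ and $\zeta$ from Appendix A.

**Reduction to one neuron.** All neurons in $K_\vartheta$ have gates $(1,1,0)$, so they share the same $z$. Their third input weights are constant. For any two of them, $a_ja_k-w_j\cdot w_k$ is also constant, as in a linear network (Arora et al., 2018). Evaluate these quantities at the entry times. Lemma A.1 shows that they are $O(\alpha^{c_0})$ at time $t_\zeta$. Neurons that have not entered have norm at most $\alpha^{c_0}$.

Take any sequence of flows with $\alpha\to0$, and shift $t_\zeta$ to time $0$. By (3), the flows are uniformly bounded and Lipschitz on compact time intervals. Along a subsequence, the weights converge locally uniformly and the gates converge weak-$*$. The limit again satisfies (1).

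At time $0$ the limit has $a_ja_k=w_j\cdot w_k$ and $a_j\ge0$ for all $j,k$. So all neurons are nonnegative multiples of a single balanced neuron in the closure of $K_\vartheta$, whose third input weight is zero. Zero neurons stay zero by Gronwall's inequality. The others stay proportional as long as they share their gates.

We may therefore merge them into one neuron $(a,w)$, with $a^2=\sum_ja_j^2=\|w\|^2$. From here on, $w_1,w_2,w_3$ are its coordinates. Put

$$q=-w_1+\gamma w_2+w_3,\qquad \psi=-r_1+\gamma^2r_2/8 .$$

Let $g$ be the third gate. While $w_1,w_2>0$,

$$\dot w_1=a(r_1-g\beta r_3),\qquad \dot w_2=a\gamma\big(r_2/8+g\beta r_3\big),\qquad \dot w_3=ag\beta r_3,$$

$$\dot a=\frac{r\cdot f}a,\qquad \dot q=a\big(\psi+g\beta(2+\gamma^2)r_3\big). \tag{12}$$

**Before $x_3$ activates.** Initially $q<0$, $w_2>0$ and $w_3=0$. While $q<0$, we have $r_3=1$. The loss is at most $\|y\|^2/2$, so $r_1^2+r_2^2\le5\beta^2$. Therefore

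$$f_1\le(2+\sqrt5)\beta,\qquad f_2=a\gamma w_2/8\le f_1/8<5\beta/8,\qquad r_2>3\beta/8 .$$

It follows that $w_2$ grows at least exponentially and that $w_1>\gamma w_2>0$. Since $f_2\ge\gamma w_2^2/8$ is bounded, $q$ reaches zero at a finite first time $t_c$.

On $[0,t_c]$, using left derivatives at $t_c$,

$$\dot\psi=\frac{\dot a}a\Big(f_1-\frac{\gamma^2f_2}8\Big)+a^2\Big(r_1-\frac{\gamma^4r_2}{512}\Big).$$

At a zero of $\psi$ we have $r_1=\gamma^2r_2/8>0$ and $\dot a>0$, so $\dot\psi>0$. Thus $\psi$ cannot return to zero once it is positive. Since $\dot q=a\psi$ and $q$ rises to zero, $\psi$ is positive at some time before $t_c$. Hence $\psi(t_c)>0$.

This has two consequences. First, $\dot q>0$ near $t_c$ for every $g\in[0,1]$. So all the nonzero neurons cross together and remain proportional. Second, $r_1(t_c)<\gamma^2\beta/8<\beta$. Therefore, at $t_c$,

$$f_1>\beta,\qquad a^2\ge aw_2=f_1/\gamma>\beta/\gamma,\qquad w_2=a/\sqrt{1+\gamma^2}.$$

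**After $x_3$ activates.** The loss is less than $1$. By (3), the weights move by at most $1$ on $[t_c,t_c+\sqrt\gamma]$. So $a$ and $w_2$ change by a factor $1+o(1)$ as $\gamma\to0$. On this interval, $a^2\ge\beta/(2\gamma)$ and $0<r_2<\beta$.

Let $(t_c,t_d)$ be the largest initial subinterval on which

$$q>0,\qquad r_1<\beta,\qquad r_3>\beta .$$

All three points are active there. We check how this subinterval can end.

- It cannot end with $r_1=\beta$. Then $r_3\le1$ gives $\dot w_1\ge0$, and all residuals are positive, so $\dot a>0$. Thus $r_1$ would be strictly decreasing.
- It cannot end with $q=0$. Then $r_3=1$, and (12) gives $\dot q\ge a\beta>0$.
- It cannot have length $\sqrt\gamma$. On it, $-\dot L\ge\dot w_3^2\ge\beta^5/(2\gamma)$, so its length is at most $2\gamma/\beta^5<\sqrt\gamma$.

Hence $r_3(t_d)=\beta$.

On this subinterval, $w_1$ decreases whenever $f_1>2\beta$, and $a$ changes by a factor $1+o(1)$. So $f_1<5\beta$, and $|r_1|\le3\beta$. We conclude that

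$$L(t_c)\ge\tfrac12,\qquad L(t_c+\sqrt\gamma)\le L(t_d)\le\tfrac{11}2\beta^2 .$$

Every sequence of flows has a subsequence with such a limit. So for all small $\alpha$, every ReLU flow has a time $t\ge t_\zeta\ge1$ with

$$L^R(t)\ge\tfrac12-\beta^2,\qquad L^R(t+\sqrt\gamma)\le6\beta^2. \tag{13}$$

**Comparison with a GDLN.** We have $L^R(0)\to(1+5\beta^2)/2$. If the GDLN has $L(0)>2$, the theorem already holds at time $0$.

Otherwise, apply Lemma 5.1 with $s=0$, $R=2$ and $\kappa\le2$. For small $\gamma$,

$$L(t)-L(t+\sqrt\gamma)\le2e(1+8\Lambda)\sqrt\gamma\le\beta^2 .$$

By (13), the two loss curves differ by at least $\frac14-4\beta^2$ at one of the times $t$ and $t+\sqrt\gamma$. For small enough $\beta$, this is at least $(\frac12-\varepsilon)L^R(0)$. ∎
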